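\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Change-point Detection by Ranks:\\ The Price of Not Knowing the Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile LASSO and many other robust change-point methods locate changes from the ranks of the data. We ask how close one method can come to all rank methods at once, including those designed with full knowledge of the distributions. We assume only that the observations are independent, with a continuous distribution on each segment. Suppose that some rank test separates two consecutive distributions with $N$ observations from each. We give a single randomized rank procedure which detects the change whenever the two adjacent segments have length $N^{5/4}$, and locates it within that distance, both up to logarithmic factors. With high probability it reports no false change-point. No method attains a smaller exponent for all distributions, and no rank method does so even for shifts in location. A competitor may also use the ranks of the other segments. For counting general changes of distribution against such a competitor, the optimal exponent is $7/4$, and two change-points suffice to force it.
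\end{abstract}

\noindent\textit{Keywords:} change-points; rank tests; quantile LASSO; distribution-free detection; adaptation; sample complexity.

\section{Introduction}

A statistician who looks for abrupt changes in a series rarely knows the distribution of the errors. It may be heavy-tailed, skewed or multimodal, and a change may affect any part of it. A method is therefore wanted which is valid for every distribution and which also detects changes nearly as well as a method built for the distribution at hand.

For Gaussian or sub-Gaussian errors, changes in the mean can be found by total variation penalties \cite{HL} or by multiscale tests \cite{FMS}. Ciuperca and Maciak \cite{CM} avoid moment conditions by using the quantile loss. For a fixed smooth error density and finitely many fixed jumps, they study detection and localization at distances much larger than $(n\log n)^{1/2}$. The change-points selected by their quantile LASSO depend on the data only through the ranks (see \cite{DK} and Remark~\ref{rem:lasso}). Ranks or signs are also the basis of the methods in \cite{Pettitt}, \cite{Zou} and \cite{JBM}. For arbitrary distributions, \cite{MYWR} obtain localization at the rate $\kappa^{-2}\log n$, where $\kappa$ is the Kolmogorov distance across the change. That rate is nearly optimal in the worst case for a given $\kappa$. For a particular pair of distributions, another rank method may need far fewer observations.

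The most powerful rank test against a given alternative is known \cite{Hoeffding}, but it depends on that alternative. For alternatives which approach the null from a fixed direction, linear rank tests are efficient \cite{HS} and their scores can be estimated \cite{BN}. These asymptotic results are not uniform in the direction, and no test is powerful in all directions \cite{Janssen}. Finite-sample comparisons with an oracle have been proved for location estimation under symmetry and log-concavity conditions \cite{CV,WG}. Without restrictions, an oracle which sees the values cannot be matched at any cost. For example, let two laws be uniform on complementary random halves of a very fine grid of cells. The oracle separates them with one observation, while on average over the choice the data are almost i.i.d.\ uniform.

We show that the comparison has a sharp answer when the oracle, like the methods above, works with ranks. Assume independent observations with continuous distributions, and ignore logarithmic factors. If the best rank test for two consecutive distributions needs $N$ observations from each, then one fixed procedure detects and locates the change at scale $N^{5/4}$, however many other changes there are. The exponent cannot be lowered. For rank methods it cannot be lowered even for location shifts. With several changes, an oracle can use one segment as a ruler against which to read the others. For general changes of distribution, whatever it can count from $n$ observations can be counted without knowledge of the distributions from $n^{7/4}$, and this exponent is also optimal.

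The closest earlier work is that of Acharya et al.\ \cite{Acharya}, from which we take the idea of competing with the best invariant test. They treat discrete distributions and invariance under relabeling, and they place the exponent between $7/6$ and $3/2$. Tests based on order, and their worst-case limits over structured classes, are studied in \cite{DKN}. Our main new tool is Lemma~\ref{lem:key}, which bounds the power of every rank test, for an arbitrary pair of distributions, by local quadratic quantities. The exponent $7/4$ comes from reductions to and from closeness testing in Hellinger distance \cite{DKane,DKW}.

Section~\ref{sec:model} gives the model and the procedure. The theorems are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:concl}. The proofs are in the appendix.

\section{Model and Notations}
\label{sec:model}

Let $1=t_0^*<t_1^*<\dots<t_{K^*+1}^*=n+1$, with $n\ge2$, and suppose that
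\begin{equation}\label{model}
Y_t\sim F_k\quad\text{for } t_{k-1}^*\le t<t_k^*,\qquad k=1,\dots,K^*+1,
\end{equation}
where $F_k\ne F_{k+1}$. The \emph{location model} of \cite{CM} is the case $F_k=F(\cdot-\mu_k^*)$. A \emph{rank method} is a function of the rank vector of the observations and of independent randomization.

\begin{rem}\label{rem:lasso}
The quantile LASSO minimizes $\sum_i\rho_\tau(Y_i-u_i)+n\lambda_n\sum_i|u_{i+1}-u_i|$, where $\rho_\tau$ is the check function. Its optimality conditions involve only the signs of $Y_i-u_i$ and $u_{i+1}-u_i$. An increasing bijection applied to the data therefore maps solutions to solutions. If the lexicographically smallest solution is chosen, its set of jumps is a function of the ranks, for every $\tau$ and $\lambda_n$.
\end{rem}

Let $F\ne G$ be continuous distribution functions, and take independent samples of size $m$ from $F$ and $G$. The \emph{rank complexity} $N(F,G)$ is the smallest $m$ for which the joint rank vector is at total variation distance at least $1/2$ from a uniform permutation. Equivalently, some rank test, which may depend on $F$ and $G$, has two error probabilities whose sum is at most $1/2$. We also write $\kappa(F,G)=\sup_y|F(y)-G(y)|$. The Kolmogorov--Smirnov test shows that $N(F,G)$ is finite.

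\begin{rem}
This benchmark also limits methods which use the values. A test which is valid for all continuous distributions, and which detects $(F,G)$ on every monotone scale of measurement, needs at least $N(F,G)$ observations from each. Lemma~\ref{lem:ramsey} gives the precise statement.
\end{rem}

Our procedure, the \emph{rank scan}, has three steps. Put $L=\lceil56\log n\rceil$.

\medskip\noindent\textbf{Step 1 (windows).} Take a power of two $m\ge64$, put $d=2Lm$, and let $d<t\le n-d+1$. Cut each of the stretches $Y_{t-d},\dots,Y_{t-1}$ and $Y_t,\dots,Y_{t+d-1}$ into $2L$ batches of size $m$. Pair the $j$-th left batch with the $j$-th right batch. The observations in the first $L$ pairs, together with $\pm\infty$, are called \emph{marks}.

\medskip\noindent\textbf{Step 2 (votes).} From each remaining batch keep the first $\min(\Lambda,m)$ observations, where the variables $\Lambda$ are independent Poisson$(m/2)$. Label an observation $+1$ if it comes from the left and $-1$ otherwise. Let $J$ be an interval between any two marks, and let $b\in\{1,2,4,\dots,m\}$. For one pair of batches, let $\sigma_1,\dots,\sigma_M$ be the labels of the kept observations in $J$, in increasing order of the observations. The pair \emph{votes} for $(J,b)$ if
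\begin{equation}\label{vote}
S=\sum_{1\le i<j\le M}(1-1/b)^{j-i-1}\sigma_i\sigma_j>4\sqrt{bM},\qquad\text{with }0^0=1.
\end{equation}

\noindent\textbf{Step 3 (selection).} Flag the window $W(t,d)=\{s\in\mathbb Z:|s-t|<d\}$ if some $(J,b)$ receives at least $L/2$ votes. Go through the flagged windows by increasing $d$, and retain each one which is disjoint from those already retained. Their number is $\widehat K$ and their centers are the estimated change-points.

\medskip
This is a rank method, and it runs in polynomial time. For $b=1$, the statistic $S$ is the Wald--Wolfowitz runs statistic up to an affine change. For larger $b$ it is a rank analogue of the kernel statistics in \cite{FLR}. Taking the narrowest windows first follows \cite{BCF}.

\section{Theoretical Results}
\label{sec:results}

For $1\le k\le K^*$, write
\[
I_k^*=\min(t_k^*-t_{k-1}^*,\,t_{k+1}^*-t_k^*),\qquad N_k=N(F_k,F_{k+1}),\qquad \kappa_k=\kappa(F_k,F_{k+1}).
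\]
The letters $c$ and $C$ stand for positive universal constants, which may change from line to line. We make two assumptions throughout.
\begin{itemize}
\item[\textbf{(A1)}] The observations are independent.
\item[\textbf{(A2)}] The distribution functions $F_k$ are continuous.
\end{itemize}
The number of changes, their locations and the distributions may all depend on $n$.

\begin{theo}\label{th:upper}
There is a universal constant $C$ such that the following holds under (A1) and (A2). Put
\[
r_k=C\log n\cdot\min\big\{N_k^{5/4}\log^3(2N_k),\ \kappa_k^{-2}\big\}.
\]
With probability at least $1-1/n$, the rank scan has both of these properties.
\begin{itemize}
\item[(i)] Every retained window contains a true change-point. Hence $\widehat K\le K^*$.
\item[(ii)] For every $k$ with $I_k^*\ge3r_k$, some retained window contains $t_k^*$ and no other change-point, and its center is within $r_k$ of $t_k^*$.
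\end{itemize}
On this event, $\widehat K=K^*$ if $I_k^*\ge3r_k$ for all $k$.
\end{theo}

The second term in the minimum is the rate of \cite{MYWR}. The first term is new, and the next theorem shows that its exponent is optimal. Let $F_0$ be the uniform distribution on $[0,1]$.

\begin{theo}\label{th:lower}
There are constants $c,C>0$ such that the following holds for all integers $N\ge C$ and $2\le t^*\le n\le cN^{5/4}$. Let $\widehat K$ be any estimator, based on ranks or not, with $\PP[\widehat K=0]\ge3/4$ for $n$ i.i.d.\ observations from $F_0$. Then there is a continuous $G\neq F_0$ with
\[
N(F_0,G)\le N,\qquad \kappa(F_0,G)\le C/N,
\]
such that $\PP[\widehat K=0]\ge1/2$ when the distribution changes from $F_0$ to $G$ at $t^*$.

If $\widehat K$ is a rank method, the same conclusions hold with $(F_0,G)$ replaced by a pair $(F,F(\cdot-1))$, where $F$ has a positive density on $\R$.
\end{theo}

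For these pairs, a guarantee in terms of the Kolmogorov distance requires segments of length at least of order $N^2$. Theorem~\ref{th:upper} requires $N^{5/4}$, up to logarithms.

\begin{rem}
The exponent has a simple explanation. A rank among $N$ observations determines a quantile level up to about $N^{-1/2}$. An oracle can thus aim at any direction in a space of dimension $\sqrt N$, and a test against all these directions loses the square root of the dimension. This suggests the lower bound. The upper bound is harder, because neighboring ranks also reveal much finer structure. One has to show that no interaction among ranks, of any order, gives the oracle a larger advantage.
\end{rem}

The number $N_k$ refers to two segments only. We now let the competitor use the whole series. To \emph{erase} the $k$-th change, give the shorter adjacent segment the distribution of the other one; for equal lengths, alter the right segment. Call the change \emph{visible} if erasing it moves the law of the rank vector of $Y_1,\dots,Y_n$ by at least $1/2$ in total variation. Visibility is necessary for any rank method to count correctly, with probability $3/4$, both before and after the erasure.

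The \emph{$q$-fold refinement} of \eqref{model} replaces every observation by $q$ independent copies. It has length $qn$ and samples the same signal $q$ times more densely. We ask how large $q$ must be for one method to find the changes which were visible before refinement.

\begin{cor}\label{cor:one}
Assume (A1) and (A2). Let $K^*=1$ and $I_1^*\ge\delta n$, and let the change be visible. If $q\ge C\delta^{-1}n^{1/4}\log^3(2n)\log(qn)$, the rank scan applied to the $q$-fold refinement gives $\widehat K=1$ with probability at least $1-1/n$.

Conversely, let $n$ be large and even, and let $q\le cn^{1/4}$. Every estimator with $\PP[\widehat K=0]\ge3/4$ for $qn$ i.i.d.\ uniform observations misses, with probability at least $1/2$, the refinement of some visible change between two equal segments.
\end{cor}

With more than one change the factor is larger.

\begin{theo}\label{th:many}
Assume (A1) and (A2).
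\begin{itemize}
\item[(i)] Let $q\ge Cn^{3/4}\log n$. There is a rank method, depending only on $n$ and $q$, such that on the $q$-fold refinement of every model \eqref{model}, with probability at least $1-1/n$,
\[
\#\{\text{visible changes}\}\le\widehat K\le K^*.
\]
\item[(ii)] Let $n\ge C$ be divisible by $3$, and let $q\le c(n/\log n)^{3/4}$. Let $\widehat K$ be any estimator with $\PP[\widehat K\le K^*]\ge3/4$ on the $q$-fold refinement of every model \eqref{model}. Then there is a model with three equal segments and two visible changes such that $\PP[\widehat K<2]\ge1/2$ on its refinement.
\end{itemize}
\end{theo}

\section{Conclusion and Final Remarks}
\label{sec:concl}

For independent observations with continuous distributions, a single rank method can compete with all others at a polynomial cost. Up to logarithms, ignorance of the distributions multiplies the required sample size by $n^{1/4}$ for one change in the bulk of the series. The factor is $n^{3/4}$ for counting several general changes of distribution. Both factors are necessary in the worst case, although particular distributions may cost much less.

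The upper bounds apply to the location model with any continuous error law. Within that model we have proved optimality only for the exponent $5/4$, and only among rank methods. We have not determined the best powers of the logarithm. The constants of the rank scan were chosen to keep the proofs short, and we make no claim about its performance in small samples.

\appendix
\section{APPENDIX: Proofs}

\subsection{Auxiliary lemmas and their proofs}

Given continuous $F$ and $G$, let $H=(F+G)/2$. Applying $H$ to the observations preserves their ranks almost surely. The images of $F$ and $G$ average to $F_0$, so they have densities $1+a$ and $1-a$ on $[0,1]$, where
\[
|a|\le1,\qquad \int_0^1a=0,\qquad \kappa(F,G)=2\max_x\Big|\int_0^xa\Big|.
\]
We call $a$ the \emph{contrast} of $(F,G)$. A Poisson process is \emph{labeled by $a$} if, given its points, each point $x$ carries an independent sign with mean $a(x)$.

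We write $\|\cdot\|$ for the norm of $L^2(\R)$, and for $\rho>0$ we put
\[
R_\rho\psi(x)=\frac1\rho\int_0^\infty e^{-t/\rho}\psi(x+t)\,dt .
\]
Thus $R_\rho=(1-\rho\partial)^{-1}$ has Fourier multiplier $(1-i\rho\omega)^{-1}$. In particular, $\|R_\rho\psi\|\le\|\psi\|$, and $\|R_\rho\psi\|$ is nonincreasing in $\rho$. To the left of the support of $\psi$, the function $R_\rho\psi$ is a multiple of $e^{x/\rho}$.

\begin{lem}\label{lem:vote}
Take a Poisson process of rate $m$ on an interval $J\subset[0,1]$, labeled by $a$. Let $b\ge1$ and $\rho=b/m$. If $a=0$, the event \eqref{vote} has probability at most $1/16$. It has probability at least $7/8$ if
\begin{equation}\label{signal}
m\|R_\rho(a\one_J)\|^2\ge10^3\sqrt{1+|J|/\rho}.
\end{equation}
\end{lem}

\begin{proof}
Put $\vartheta=1-1/b$, so that $1/(1-\vartheta^2)\le b$. If $a=0$, then $\E[S^2\mid M]\le bM$, and Chebyshev's inequality gives the first claim.

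For the second we use the Mecke formula and the Poincar\'e inequality \cite[Theorems 4.4 and 18.7]{LP}. The latter bounds the variance of a square integrable Poisson functional by the mean square change caused by adding one point, integrated against the intensity. By the Mecke formula,
\[
\E S=m^2\iint_{y<z,\ y,z\in J}a(y)a(z)e^{-(z-y)/\rho}\,dy\,dz=bm\|R_\rho(a\one_J)\|^2 .
\]
Let $Z_+(x)=\sum_{y>x}\vartheta^{\#(x,y)}\sigma_y$, where the sum is over the points and $\#(x,y)$ counts the points strictly between $x$ and $y$. Define $Z_-(x)$ symmetrically. Adding a point at $x$ with label $\sigma$ changes $S$ by
\[
\sigma(Z_-+Z_+)-Z_-Z_+/b.
\]
Since $|Z_-|\le b$, the square of this change is at most $3Z_-^2+6Z_+^2$.

Extend the process to the left of $J$ by points with label $0$. This leaves $Z_+$ unchanged on $J$. Expanding the square and using the Mecke formula again,
\[
m\int_J\E Z_+^2\le m\int_{-\infty}^{\sup J}\E Z_+^2=\frac{m|J|+2\vartheta\,\E S}{1-\vartheta^2}\le b\,(m|J|+2\E S).
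\]
The same bound holds for $Z_-$, so $\operatorname{Var}S\le9b(m|J|+2\E S)$. Condition \eqref{signal} says that $\E S\ge10^3(b^2+bm|J|)^{1/2}$. Hence $\PP[S\le\E S/2]\le36(10^{-6}+2\cdot10^{-3})$. Also, $\PP[4\sqrt{bM}\ge\E S/2]\le64\cdot10^{-6}$ by Markov's inequality. These two bounds sum to less than $1/8$.
\end{proof}

For a function $a:\R\to[-1,1]$, take a unit rate Poisson process $x_1<x_2<\cdots$ on $(0,\infty)$, labeled by $a$. We call $\sigma_1,\sigma_2,\dots$ the \emph{label sequence} of $a$. The positions $x_i$ are not observed. The next lemma turns a rank test into a test on such a sequence.

\begin{lem}\label{lem:word}
Let $C_1$ be a sufficiently large universal constant. Let $N=N(F,G)$, let $a$ be the contrast, and let $\nu$ be the smallest power of $16$ with $\nu\ge C_1N\log(2N)$. Put $\tilde a(x)=a(x/\nu-1)$ on $[\nu,2\nu]$ and $\tilde a=0$ elsewhere. Then the first $4\nu$ terms of the label sequence of $\tilde a$ are at total variation distance more than $1/2$ from independent fair signs.
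\end{lem}

\begin{proof}
Let $Q=\lfloor\nu/(4N)\rfloor$. Repeat the test which defines $N$ on $Q$ disjoint groups, and compare the rejection frequency with the midpoint of its two expectations. By Hoeffding's inequality, this gives a rank test for samples of size $QN$ with both errors at most $e^{-Q/8}$. For large $C_1$ we have $16\nu^2e^{-Q/8}\le1/8$.

Consider each stretch $\sigma_i,\dots,\sigma_j$ with $j\le4\nu$ which has at least $QN$ signs of each kind. Draw, without replacement, an ordered list of $QN$ indices of each kind, and apply the test to the ranks of these indices. Reject if some stretch rejects. For fair signs each of these rank vectors is uniform, so we reject with probability at most $1/8$.

Now consider the label sequence of $\tilde a$. The numbers of points of each sign in $[\nu,2\nu]$ are Poisson$(\nu/2)$. With probability at least $7/8$, both exceed $\nu/4$ and $[0,2\nu]$ has at most $4\nu$ points. Given these counts, the stretch formed by the points in $[\nu,2\nu]$ yields the rank vector of two samples from $F$ and $G$. So we reject with probability at least $3/4$.
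\end{proof}

The following lemma is the main step.

\begin{lem}\label{lem:key}
There are universal constants $c_0,\nu_0>0$ with the following property. Let $\nu\ge\nu_0$ be a power of $16$. Put $\lambda=\nu^{1/4}$ and $\epsilon=c_0/\log\nu$, and let $\cR$ be the set of powers of two in $[1/\lambda,\lambda^2]$. Let $a:\R\to[-1,1]$ vanish outside $[\nu,2\nu]$, and let $\cM\subset\R$ meet every closed interval of length one. Suppose that
\begin{equation}\label{hyp}
\|R_\rho(a\one_J)\|^2\le\frac\epsilon\lambda\sqrt{1+|J|/\rho}
\end{equation}
for all $\rho\in\cR$ and all intervals $J$ with endpoints in $\cM$. Then every finite initial part of the label sequence of $a$ is within $1/4$ of independent fair signs in total variation.
\end{lem}

\begin{proof}
Write $P=R_1$ and $a_\rho=R_\rho a$. Sums over $k$ run over $k\ge1$. We have $P^k\psi(x)=\int_0^\infty\gamma_k(t)\psi(x+t)\,dt$, where $\gamma_k(t)=e^{-t}t^{k-1}/(k-1)!$. Since $\sum_k\gamma_k=1$ and $\sum_k(\gamma_k')^2/\gamma_k=1/t$, the Cauchy--Schwarz inequality gives
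\begin{equation}\label{gamma}
\sum_k\Big(\int_0^\infty\gamma_kh\Big)^2\le\int_0^\infty h^2,\qquad
\sum_k\Big(\int_0^\infty\gamma_k'h\Big)^2\le\int_0^\infty\frac{h(t)^2}t\,dt .
\end{equation}
Define
\[
\|\psi\|_*^2=\sum_{r\in\cR}w_r\|R_r\psi\|^2,\qquad w_r=\frac{\sqrt r}\lambda,
\]
and note that $\sum_rw_r\le4$ and $|\cR|\le C\log\nu$. Steps 1--3 prove the contraction
\begin{equation}\label{contract}
\sum_k\|aP^k\psi\|_*^2\le\tfrac12\|\psi\|_*^2\qquad\text{for all }\psi\in L^2(\R),
\end{equation}
and Step 4 applies it to the likelihood ratio.

\medskip\noindent\textbf{Step 1.} For $\rho\in\cR$ and every interval $I$ of length $\ell\ge\max(1,\rho)$,
\begin{equation}\label{local}
\int_Ia_\rho^2\le\frac{C\epsilon}\lambda\sqrt{\ell/\rho},\qquad
\int_\R a_\rho^2\le\frac{C\epsilon}\lambda\sqrt{\nu/\rho}.
\end{equation}
The second bound is \eqref{hyp} for an interval of length at most $\nu+2$ which covers $[\nu,2\nu]$. For the first, choose consecutive intervals $J_0\supset I,J_1,J_2,\dots$, going to the right, with endpoints in $\cM$ and lengths in $[\ell,3\ell]$. On $I$ we have $a_\rho=\sum_jR_\rho(a\one_{J_j})$. For $j\ge1$, the interval $I+(j-1)\ell$ lies to the left of $J_j$. The $j$-th term therefore has $L^2(I)$ norm at most $e^{-(j-1)}\|R_\rho(a\one_{J_j})\|$. Summing and using \eqref{hyp} proves the claim.

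\medskip\noindent\textbf{Step 2.} For $s\in\cR$ with $s<\lambda^2$, say that $\phi$ is \emph{in band $s$} if its Fourier transform is carried by $1/(2s)<|\omega|\le1/s$. Band $\lambda^2$ is $|\omega|\le\lambda^{-2}$. We claim that, for $\phi$ in band $s$ and $\rho\in\cR$ with $\rho\le s$,
\begin{equation}\label{smooth}
\sum_k\|a_\rho P^k\phi\|^2\le\frac{C\epsilon s}{\lambda\sqrt\rho}\,\|\phi\|^2 .
\end{equation}

If $s=\lambda^2=\sqrt\nu$, then $\sum_k|P^k\phi(x)|^2\le\|\phi\|^2$ by \eqref{gamma}, and the second bound in \eqref{local} gives \eqref{smooth}.

If $1\le s<\lambda^2$, write $\phi=\Phi'$ with $\|\Phi\|\le2s\|\phi\|$. Let $\zeta(t)$ be $0$ for $t\le s^2$, be $1$ for $t\ge2s^2$, and be linear in between. With $\phi$ and $\Phi$ evaluated at $x+t$, we have
\[
\phi=\big[(1-\zeta)\phi-\zeta'\Phi\big]+(\zeta\Phi)'.
\]
Integrate against $\gamma_k$, move the last derivative onto $\gamma_k$, and apply \eqref{gamma}. This gives
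\[
\sum_k|P^k\phi(x)|^2\le C\int_0^\infty\big(\phi^2+s^{-2}\Phi^2\big)(x+t)\,\min(1,s^2/t)\,dt .
\]
By \eqref{local}, for every $y$,
\[
\int_0^\infty a_\rho(y-t)^2\min(1,s^2/t)\,dt\le\sum_{j\ge0}2^{1-j}\,\frac{C\epsilon}\lambda\sqrt{2^js^2/\rho}\le\frac{C\epsilon s}{\lambda\sqrt\rho}.
\]
Fubini's theorem now yields \eqref{smooth}.

If $s<1$, use $\sup_Ih^2\le\int_I(h^2+2|hh'|)$ on unit intervals $I$. For $h$ in band $s$ we have $\|h'\|\le\|h\|/s$, so \eqref{local} gives
\[
\|a_\rho h\|^2\le\frac{C\epsilon}{\lambda s\sqrt\rho}\|h\|^2 .
\]
Take $h=P^k\phi$. Since $\sum_k(1+\omega^2)^{-k}=\omega^{-2}$, we have $\sum_k\|P^k\phi\|^2\le4s^2\|\phi\|^2$, and \eqref{smooth} follows.

\medskip\noindent\textbf{Step 3.} Write $\psi=\sum_{s\in\cR}\psi_s+\psi_0$, where $\psi_s$ is in band $s$ and $\psi_0$ has frequencies $|\omega|>\lambda$. Comparing Fourier multipliers gives
\begin{equation}\label{bands}
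\sum_sw_s\|\psi_s\|^2\le2\|\psi\|_*^2,\qquad
\sum_k\|P^k\psi_0\|^2\le\frac2{\lambda^2}\|R_{1/\lambda}\psi\|^2\le\frac2{\sqrt\lambda}\|\psi\|_*^2 .
\end{equation}
Fix $r,s\in\cR$ and put $\rho=\min(r,s)$. Since $a=a_\rho-\rho a_\rho'$, we have $ah=(1-\rho\partial)(a_\rho h)+\rho a_\rho h'$ whenever $h,h'\in L^2$. Hence
\[
\|R_r(ah)\|\le\|R_\rho(ah)\|\le\|a_\rho h\|+\|a_\rho\,\rho h'\| .
\]
Take $h=P^k\psi_s$. The function $\rho\psi_s'$ is in band $s$ and has norm at most $\|\psi_s\|$, so \eqref{smooth} applies to both terms:
\[
w_r\sum_k\|R_r(aP^k\psi_s)\|^2\le C\epsilon\,\frac{w_rs}{\lambda\sqrt\rho}\|\psi_s\|^2=C\epsilon\,w_{\max(r,s)}\,w_s\|\psi_s\|^2 .
\]
Let $D(\psi)$ be the square root of the left side of \eqref{contract}. It is a seminorm. Summing over $r$ gives
\[
D(\psi_s)^2\le C\epsilon\,(1+|\cR|w_s)\,w_s\|\psi_s\|^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{bands}, $\sum_sD(\psi_s)\le C(\epsilon|\cR|)^{1/2}\|\psi\|_*$. Also $\|ah\|_*\le2\|h\|$, so $D(\psi_0)^2\le8\lambda^{-1/2}\|\psi\|_*^2$. Altogether,
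\[
D(\psi)\le C\big(\sqrt{c_0}+\lambda^{-1/4}\big)\|\psi\|_* .
\]
This proves \eqref{contract} for small $c_0$ and large $\nu_0$.

\medskip\noindent\textbf{Step 4.} We first show that, if $\psi\in L^2$ vanishes outside $[\nu,2\nu]$, then
\begin{equation}\label{start}
\sum_k|P^k\psi(0)|^2\le C\|\psi\|_*^2 .
\end{equation}
Put $r=\sqrt\nu$ and $h=R_r\psi$. As $w_r=1$, we have $\|h\|\le\|\psi\|_*$. Let $\zeta$ now rise linearly from $0$ at $\nu/2$ to $1$ at $\nu$, and be constant elsewhere. Then $\psi=\zeta\psi=(\zeta+r\zeta')h-r(\zeta h)'$. Since $r^2/t\le2$ on the support of $\zeta$, the bounds \eqref{gamma} give \eqref{start}.

The likelihood ratio of the first $M$ labels with respect to fair signs is $\E\prod_{i\le M}(1+\sigma_ia(x_i))$, where the expectation is over the positions. By Parseval's identity on $\{-1,1\}^M$, the $\chi^2$ divergence is
\[
\chi^2=\sum_{\emptyset\ne A\subset\{1,\dots,M\}}\Big(\E\prod_{i\in A}a(x_i)\Big)^2 .
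\]
The positions form a Markov chain with transition operator $P$, started at $0$. For $A=\{k_1,k_1+k_2,\dots,k_1+\dots+k_j\}$, the expectation is therefore
\[
\big(P^{k_1}aP^{k_2}\cdots aP^{k_j}a\big)(0),
\]
with the operations performed from right to left. Sum its square over $k_1$ by \eqref{start}, and then over $k_2,\dots,k_j$ by \eqref{contract}. The sets of size $j$ contribute at most $C2^{1-j}\|a\|_*^2$. Finally, by \eqref{local},
\[
\|a\|_*^2\le\sum_{r\in\cR}\frac{\sqrt r}\lambda\cdot\frac{C\epsilon}\lambda\sqrt{\nu/r}=C\epsilon|\cR|\le Cc_0 .
\]
Thus $\chi^2\le Cc_0$. The total variation distance is at most $\sqrt{\chi^2}/2$, which is at most $1/4$ for small $c_0$.
\end{proof}

\begin{lem}\label{lem:exists}
Let $F\ne G$ be continuous with contrast $a$, and put $N=N(F,G)$ and $\kappa=\kappa(F,G)$. Let $m$ be a power of two with
\[
m\ge C_2\min\{N^{5/4}\log^3(2N),\kappa^{-2}\},
\]
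where $C_2$ is a large universal constant. Suppose that $\cM\subset[0,1]$ contains $0$ and $1$ and meets every closed subinterval of length $1/m$. Then \eqref{signal} holds for some $b\in\{1,2,4,\dots,m\}$ and some $J$ with endpoints in $\cM$.
\end{lem}

\begin{proof}
Suppose first that $m\ge C_2N^{5/4}\log^3(2N)$ and that \eqref{signal} always fails. Take $\nu$ and $\tilde a$ from Lemma~\ref{lem:word}, with $C_1$ so large that $\nu\ge\nu_0$. In the notation of Lemma~\ref{lem:key}, a large $C_2$ ensures that $10^3\nu/m\le\epsilon/\lambda$. For $r\in\cR$, the number $b=rm/\nu$ is then a power of two in $[1,m]$. With $\tilde J=\nu(1+J)$, scaling gives
\[
\|R_r(\tilde a\one_{\tilde J})\|^2=\nu\|R_{b/m}(a\one_J)\|^2\le\frac\epsilon\lambda\sqrt{1+|\tilde J|/r}.
\]
Add to the set $\nu(1+\cM)$ all points outside $[\nu,2\nu]$. The bound persists because $\tilde a$ vanishes there. Thus $\tilde a$ satisfies the hypotheses of Lemma~\ref{lem:key}, whose conclusion contradicts Lemma~\ref{lem:word}.

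Suppose next that $m\ge C_2\kappa^{-2}$. Then $1/m\le\kappa/4$, so some $J=[0,x]$ with $x\in\cM$ has $|\int_Ja|\ge\kappa/4$. The function $h=R_1(a\one_J)$ vanishes on $(1,\infty)$ and equals $h(0)e^y$ for $y<0$. Hence $|\int_Ja|=|\int h|\le(1+\sqrt2)\|h\|$, and \eqref{signal} holds with $b=m$.
\end{proof}

The last lemma serves only to interpret the benchmark. The use of Ramsey's theorem follows \cite{DKN}.

\begin{lem}\label{lem:ramsey}
Let $\phi$ be any test for two samples of size $m$, with level $1/5$ under every common continuous distribution. Suppose that it has power at least $4/5$ against every continuous pair which is the image of $(F,G)$ under a nondecreasing map. Then $N(F,G)\le m$.
\end{lem}

\begin{proof}
Let $V_1,\dots,V_{2m}$ be i.i.d.\ uniform on $[0,1]$. Color each set of positive integers $z_1<\dots<z_{2m}$ by the numbers $\E\phi(z_{\pi(1)}+V_1,\dots,z_{\pi(2m)}+V_{2m})$, indexed by the permutations $\pi$ and rounded to multiples of $1/100$. By Ramsey's theorem, the color is constant on the subsets of some infinite set $z_1<z_2<\cdots$. This color $\bar\phi(\pi)$ is a rank test.

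Cut $[0,1]$ into $2^j$ equal cells, and let $T$ map the $i$-th cell linearly onto $[z_i,z_i+1)$. As $j\to\infty$, the cell averages of $a$ converge to $a$ in $L^1$, and the probability that two observations share a cell tends to zero. On the data $T(H(Y_i))$, the rejection probability of $\phi$ is therefore within $1/100+o(1)$ of that of $\bar\phi$, under both $(F,G)$ and $(H,H)$. So the power of $\bar\phi$ exceeds its level by at least $3/5-2/100>1/2$.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose that the two stretches of a window are i.i.d.\ from $F$ and from $G$. Without the truncation at $m$, the kept observations of one pair of batches, transformed by $H$, form a Poisson process of rate $m$ labeled by the contrast. Truncation occurs with probability at most $4/m\le1/16$. Given the marks, the $L$ votes for a fixed $(J,b)$ are independent. By Lemma~\ref{lem:vote}, each has probability at most $1/4$ if $F=G$, and at least $3/4$ under \eqref{signal}. In either case the majority errs with probability at most $e^{-L/8}\le n^{-7}$.

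There are at most $n^5$ choices of $(t,m,J,b)$. Hence, with probability at least $1-n^{-2}$, no window without a change-point is flagged. This gives (i).

Now let $I_k^*\ge3r_k$. Let $m\ge64$ be the smallest power of two allowed by Lemma~\ref{lem:exists} for $(F_k,F_{k+1})$. Then $d=2Lm\le r_k$ if $C$ is large. Consider $W(t_k^*,d)$, and cut $[0,1]$ into $2m$ equal cells. Each cell contains no transformed mark with probability at most $e^{-L}$. If all cells contain a mark, Lemma~\ref{lem:exists} supplies a pair $(J,b)$ satisfying \eqref{signal}. The window is thus flagged except with probability $2me^{-L}+n^{-7}$. Summed over $k$ and added to $n^{-2}$, these probabilities total at most $1/n$.

If $W(t_k^*,d)$ is flagged, it meets a retained window $W(t,d')$ with $d'\le d$, possibly itself. All points of that window are at distance less than $3d\le I_k^*$ from $t_k^*$. By (i) it contains a change-point, which can only be $t_k^*$. Hence $|t-t_k^*|<d'\le r_k$.
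\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use Ingster's random perturbations \cite{Ingster}, at the finest scale which ranks resolve directly. Let $\beta(u)=\cos2\pi u-\cos4\pi u$ on $[0,1]$ and $\beta=0$ elsewhere. This function is bounded by $2$, is $6\pi$-Lipschitz, has norm one, and is orthogonal to affine functions. Put
\[
v=4\lfloor10^{-4}\sqrt N\rfloor,\qquad\alpha=100/\sqrt N,\qquad\eta=8\alpha/v .
\]
For signs $\xi_j$, define on $[0,1]$
\[
\varphi_\xi(u)=\sum_{v/4\le j<3v/4}\xi_j\beta(vu-j),\qquad g_\xi(u)=1+\eta(2u-1)+\alpha\varphi_\xi(u).
\]
For large $N$, the function $g_\xi$ is a positive density, with distribution function
\[
G_\xi(u)=u-\eta u(1-u)+\alpha\int_0^u\varphi_\xi .
\]
The last term vanishes outside $[1/4,3/4]$ and is at most $\eta/8$ in absolute value. Hence $G_\xi(u)<u$ on $(0,1)$, and $\kappa(F_0,G_\xi)\le\eta\le C/N$.

\medskip\noindent\textbf{Step 1.} We show that $N(F_0,G_\xi)\le N$. Let $\widehat F$ be the empirical distribution function of $N$ observations from $F_0$, and let $X_1,\dots,X_N$ be the second sample. Consider the rank statistic $T=N^{-1}\sum_j\varphi_\xi(\widehat F(X_j))$. Given $\widehat F$, its variance is at most $4/N$. Under the null its conditional mean is $Z=\int_0^1\varphi_\xi(\widehat F(u))\,du$. This is a combination of uniform spacings with coefficients bounded by $2$, so $\operatorname{Var}Z\le4/N$.

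We have $\int\varphi_\xi^2=1/2$. Under $G_\xi$ the conditional mean therefore exceeds $Z$ by at least
\[
\alpha\big(\tfrac12-6\pi v\|\widehat F-F_0\|_\infty\big)-2\eta .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\|\widehat F-F_0\|_\infty\le2/\sqrt N$ except with probability $2e^{-8}$. The excess is then at least $\alpha/4$ for large $N$. Reject when $T>\E Z+\alpha/8$. By Chebyshev's inequality, the two errors sum to at most $1024/(N\alpha^2)+2e^{-8}<1/2$.

\medskip\noindent\textbf{Step 2.} Choose $\xi$ uniformly at random. We have
\[
\int g_\xi g_{\xi'}=1+\frac{\eta^2}3+\frac{\alpha^2}v\sum_j\xi_j\xi_j' .
\]
Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, the divergence of the mixture from $n$ uniform observations satisfies
\[
1+\chi^2\le\exp\Big(\frac{n\eta^2}3+\frac{n^2\alpha^4}{4v}\Big)\le\exp\big(CnN^{-2}+Cn^2N^{-5/2}\big).
\]
For $n\le cN^{5/4}$ with $c$ small, the total variation distance is at most $1/4$. So $\PP[\widehat K=0]\ge1/2$ for some $G=G_\xi$.

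\medskip\noindent\textbf{Step 3.} Let $F$ increase linearly on $[0,1]$ from $G(1/2)$ to $1/2$, and extend it to $\R$ by $F(x-1)=G(F(x))$. The map $G$ is a $C^1$ diffeomorphism of $(0,1)$ with $G(u)<u$. Its forward iterates thus tend to $0$ and its backward iterates tend to $1$. Hence $F$ is a distribution function with a positive density. The increasing map $F$ sends the pair $(F,F(\cdot-1))$ to $(F_0,G)$. The two pairs therefore have the same rank laws and the same Kolmogorov distance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
The ranks of a subsample are a function of the ranks of the sample. A visible single change therefore has $N_1\le n$, and the first claim follows from Theorem~\ref{th:upper}. For the same reason, a change between two segments of length $N=n/2$ is visible if $N_1\le N$. The second claim follows from Theorem~\ref{th:lower} with sample size $qn$.
\end{proof}

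\begin{proof}[Proof of Theorem~\ref{th:many}(i)]
For laws $p,p'$ on $v$ points, put $h(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. We use the following result of \cite{DKW}, which removes logarithmic factors from \cite{DKane}. For $0<h_0\le1$, there is a test using $Cv^{3/4}/h_0$ observations from each law which distinguishes $p=p'$ from $h(p,p')\ge h_0$, with both errors at most $1/3$.

Fix a visible change $k$. The observations outside the segment altered by erasure cut the line into cells. Call this partition $\Pi$, and let $h_\Pi$ be the value of $h$ for the cell probabilities of $F_k$ and $F_{k+1}$. Condition on the outside observations and on the cells in which the other $I_k^*$ observations fall. Under either distribution, the orders within the cells are then independent and uniform. Total variation is at most $\sqrt h$, and $h$ is subadditive over products. Visibility therefore gives
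\[
\tfrac12\le\E\min\big\{1,(I_k^*h_\Pi)^{1/2}\big\}\le\tfrac14+\PP\big[h_\Pi\ge1/(16I_k^*)\big].
\]
Refining a partition cannot decrease $h$. So the partition generated by a complete copy of the series has $h\ge1/(16I_k^*)$ with probability at least $1/4$.

The refinement consists of $q$ independent copies of the series. Use $L'=\lceil C\log n\rceil$ of them to generate $L'$ partitions with $n+1$ cells each. Split the other copies into $L'$ groups, each containing at least a large constant times $n^{3/4}$ copies. For each $d\ge1$, each $d<t\le n-d+1$, each partition and each group, apply the cited test with $h_0=1/(32d)$ to the cells of the observations at times $[t-d,t)$ and $[t,t+d)$. Flag $W(t,d)$ if, for some partition, most groups reject. Let $\widehat K$ be the largest number of disjoint flagged windows. This is a rank method.

Except with probability $n^2L'e^{-L'/18}+n(3/4)^{L'}\le1/n$, every flagged window contains a change-point, and $W(t_k^*,\lceil I_k^*/2\rceil)$ is flagged for every visible $k$. The latter windows are disjoint, and both inequalities follow.
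\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}(ii)]
The first two segments will hide light cells among heavier ones, as in the lower bounds of \cite{DKane}. The third will make the cells readable from the ranks. Put
\[
m=n/3,\qquad v=\Big\lfloor\frac m{4\log m}\Big\rfloor,\qquad\delta=\frac{16}{mv},\qquad x=c_1v^{-1/4},\qquad M=\frac x\delta,
\]
where $c_1$ is a small constant. Then $v/M\to0$, and $qm\le M/2$ if $c$ is small enough.

Lay out $4v$ consecutive unit intervals in the order $B_1,D_1,A_1,D_1',B_2,D_2,A_2,D_2',\dots$. Let $F_3$ be uniform on the union of all $D_j$ and $D_j'$. Let $F_1$ and $F_2$ put masses $p_j$ and $p_j'$ uniformly on $A_j$, and spread their remaining mass uniformly on $B=\bigcup_jB_j$. Draw the pairs $(p_j,p_j')$ independently from one of two priors.
\begin{itemize}
\item Prior 0 gives probability $1/2$ to each of $(1/M,1/M)$ and $(\delta,\delta)$. Then $F_1=F_2$ and $K^*=1$.
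\item Prior 1 gives probability $1/2$ to $(1/M,1/M)$, and $1/4$ to each of $(2\delta,0)$ and $(0,2\delta)$.
\end{itemize}
Call a draw from prior 1 \emph{good} if at least $v/8$ pairs equal $(0,2\delta)$. This has probability $1-o(1)$.

\medskip\noindent\textbf{Step 1.} For a good draw, both changes are visible. Whether or not the first change is erased, the following hold except with probability $4ve^{-m/(2v)}+v(2m/M)^2=o(1)$. Every $D_j$ and $D_j'$ contains an observation, every $B_j$ contains an observation from each of the first two segments, and every $A_j$ contains at most one observation. On this event, sort the data and consider the maximal runs of observations from the first two segments. The runs of length at least two correspond to $B_1,\dots,B_v$. A run of length one lies in $A_j$, where $j$ is the number of longer runs before it.

The ranks thus show whether the second segment visits some $A_j$ with $p_j=0$. This happens with probability at least $1-e^{-m\delta v/4}=1-e^{-4}$, and never after erasure. So the first change is visible.

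The sorted labels of the last two segments form at most $4v=o(m)$ runs. After the second change is erased, the number of runs has mean $m+1$ and variance at most $m$. So the second change is also visible.

\medskip\noindent\textbf{Step 2.} We show that the two mixtures of refined models are close. Give the statistician Poisson$(M)$ observations from each of $F_1$ and $F_2$. With probability $1-o(1)$ these include the required $qm$ from each. The counts in $A_1,\dots,A_v$ and $B$ are sufficient, and the third segment has a fixed law.

Each of the two counts in $B$ is Poisson with a random mean. Under either prior, this mean has expectation $\bar\mu=M-v(1+x)/2$ and variance at most $v$. Poisson laws with means $\mu$ and $\bar\mu$ are within $|\sqrt\mu-\sqrt{\bar\mu}|$ in total variation. Replacing both means by $\bar\mu$ therefore costs $O(\sqrt{v/M})=o(1)$, and these counts then carry no information.

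The pairs of counts in the $A_j$ are i.i.d., with a law $\pi_0$ or $\pi_1$ according to the prior. These laws agree at $(i,j)$ when $i+j\le1$. Otherwise,
\[
|\pi_1(i,j)-\pi_0(i,j)|\le\frac{(2x)^{i+j}}{i!\,j!},\qquad\pi_0(i,j)\ge\frac{e^{-2}}{2\,i!\,j!}.
\]
Their $\chi^2$ divergence is thus at most $Cx^4$, and that of the $v$-fold products is at most $\exp(Cc_1^4)-1$. For small $c_1$ and large $n$, the two mixtures are within $1/8$ in total variation.

Under prior 0 we have $\PP[\widehat K\le1]\ge3/4$. Under prior 1 this probability is therefore at least $5/8$. Good draws have prior probability at least $7/8$, so $\PP[\widehat K\le1]\ge1/2$ for one of them.
\end{proof}

\end{document}
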